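\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\mean}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\square$\medskip}
\newcounter{exampleno}
\newenvironment{example}{\medskip\refstepcounter{exampleno}\noindent{\bf Example \arabic{exampleno}} }{\hfill$\square$\medskip}

\title{Flip distances between T-tessellations on a fixed line pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiêu, Adamczyk-Chauvat, Monod and Stoica showed in 2013 that the T-tessellations of a convex polygon can be explored by splits, merges and flips. Of these three operators, only the flip preserves the supporting lines. This paper asks where flips alone can lead, and in how many steps. For $k$ lines in general position, flips are shown to connect all the T-tessellations supported by the lines. If moreover each line crosses another one inside the polygon, the largest flip distance lies between $k/6$ and $k\exp(C(\log k)^{2/3})$, where $C$ is an absolute constant. Hence it is $k^{1+o(1)}$ for every such pattern, even when the number of crossings is quadratic. For the square grid its exact order is $k\log k$, so that no linear upper bound holds in general. Connectivity also implies that, for a positive density, the Georgii-Nguyen-Zessin formula for flips characterizes the distribution of a Gibbs T-tessellation given its lines.
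\end{abstract}

\tableofcontents

\section{Introduction}

A T-tessellation is a subdivision of a planar domain by segments which stop on one another and never cross. Such patterns are used as models of agricultural landscapes and of cracks. Describing one involves two kinds of data: a pattern $L$ of lines, and the choice of one segment on each line. The possible choices form a finite set $\cT(L)$.

This set is central to the work of Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{kams}. Given its lines, their completely random T-tessellation is uniform on $\cT(L)$. They simulate it, together with its Gibbs extensions, by splits, merges and flips. A split adds a line, a merge removes one, and a flip moves within $\cT(L)$. They join two tessellations by erasing all the segments of the first and then building the second \cite[Proposition~1]{kams}. This raises a question about the flip itself. Can two tessellations with the same lines be joined without ever removing a line, and if so, how many flips are needed?

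One might expect a quadratic answer. With $k$ lines, each segment may have to travel past about $k$ crossings, and it cannot be taken out of the way of the others. Our main result is that $k^{1+o(1)}$ flips suffice for all patterns in general position in a convex polygon. The exponent is optimal for each such pattern without isolated lines. For the square grid the exact order is $k\log k$. The exact order in the worst case is not determined here.

The size of $\cT(L)$ was studied by Kahn \cite{kahn}. The closest results on distances that we know concern subdivisions by $n$ segments passing through $n$ prescribed points. In that setting the flip was introduced, under the name of rotation, by Ackerman, Barequet and Pinter \cite{abp}. It is also known as a T-flip \cite{mm}. Ackerman et al.\ \cite{ackerman} proved an $O(n\log n)$ bound on the diameter, which is optimal for rectangular subdivisions. They allow a second operator which changes the direction of a segment, and their proof makes all segments vertical. That route is closed when the lines are fixed. We borrow one idea from it, the simultaneous shortening of an independent set of segments, and combine it with a recursion in which a few of the lines serve as temporary walls.

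Section~\ref{sec:graph} defines the flip graph and shows that it is connected. The bounds on its diameter are stated in Section~\ref{sec:dist}. Section~\ref{sec:short} describes the construction of short flip sequences. Section~\ref{sec:cond} deals with random T-tessellations conditioned on their lines. Random variables are written in bold, and the longer proofs are given in the appendices.

\section{The flip graph of a line pattern}
\label{sec:graph}

The domain $D$ is a compact convex polygon with non-empty interior. A \emph{pattern} is a finite set $L$ of lines hitting the interior of $D$. Its number of lines is denoted by $k$. The \emph{chord} of $\ell\in L$ is $\ell\cap D$, and a \emph{crossing} is a point common to two chords. A line is \emph{isolated} if its chord contains no crossing.

\begin{definition}
A pattern is \emph{simple}, or in general position, if no crossing lies on three lines or on $\partial D$, and if no line contains a vertex of $D$.
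\end{definition}

Poisson line patterns are almost surely simple, and so are the patterns of all the models in \cite{kams}. Only simple patterns are considered below.

Following \cite{kahn}, an element of $\cT(L)$ is viewed as a family $(s_\ell)_{\ell\in L}$ of non-degenerate closed segments $s_\ell\subset\ell\cap D$ with two properties. Their (relative) interiors are pairwise disjoint, and each end lies on $\partial D$ or in the interior of another segment. The ends are the \emph{vertices}. The segments divide $D$ into $k+1$ convex cells. A segment is \emph{full} if it is the whole chord, and \emph{blocking} if it has a vertex in its interior.

Let $e$ be an end of a blocking segment $s$. Let $v$ be the interior vertex of $s$ nearest to $e$, and let $t$ be the segment ending at $v$. The \emph{flip} at $e$ deletes the part $(v,e]$ of $s$ and prolongs $t$ beyond $v$ until it meets a segment or $\partial D$. As $L$ is simple, the result belongs to $\cT(L)$. The flip at the new end of $t$ restores the former tessellation.

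\begin{definition}
The \emph{flip graph} of $L$ has vertex set $\cT(L)$, two tessellations being adjacent if they differ by a flip. Its graph distance is denoted by $d$ and its diameter by $\delta(L)$.
\end{definition}

Three elementary facts will be used repeatedly.
\begin{description}
\item[Retraction.] Let $v$ be an interior vertex of $s$. Either end of $s$ can be \emph{retracted to $v$} by successive flips. Each segment ending on the deleted part, or at $v$, is prolonged once. Having crossed the line of $s$, it cannot meet $s$ again. So the number of flips is the number of these segments.
\item[Completion.] Consider pairwise disjoint segments on distinct chords, none of whose ends is a crossing. They are contained in the segments of some $T\in\cT(L)$. Indeed, put a small segment without crossings on each remaining chord, and prolong all segments in turn until they are blocked.
\item[Product.] Suppose that $L$ is the disjoint union of $L_1$ and $L_2$, with no crossing between the two parts. Then $\cT(L)=\cT(L_1)\times\cT(L_2)$, and a flip of $\cT(L)$ is a flip of one factor.
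\end{description}

\begin{proposition}
\label{prop:connected}
The flip graph of a simple pattern is connected.
\end{proposition}

\begin{proof}
Choose coordinates such that no line is vertical and the crossings have distinct abscissae. Suppose that the left end $v$ of a segment $t$ lies on a segment $s$, and retract the right end of $s$ to $v$. No left end moves to the right, and the left end of $t$ moves strictly to the left. After finitely many such operations, all left ends lie on $\partial D$.

Now call a vertex bad if it is interior to a segment whose slope is smaller than that of the segment ending there. Take the leftmost bad vertex $v$, and retract to $v$ the right end of the segment passing through it. Nothing changes to the left of $v$, no left end moves, and $v$ is no longer bad. Hence all bad vertices can be removed.

There is only one tessellation with all left ends on $\partial D$ and no bad vertex. It is obtained by growing all segments from left to right and stopping, at each collision, the one with the smaller slope.
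\end{proof}

\section{Flip distances}
\label{sec:dist}

The main result determines the diameter, up to a factor $k^{o(1)}$, from the number of non-isolated lines alone. Isolated lines are always full and can be discarded.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every convex polygon $D$ and every simple pattern $L$ of $k\geq2$ lines, none of them isolated,
\begin{equation}
\label{eq:main}
\frac{k}{6}\leq\delta(L)\leq k\exp\left(C(\log k)^{2/3}\right).
\end{equation}
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower}, and the upper bound is the subject of Section~\ref{sec:short}. The following example shows that the most direct flip sequences can be much longer.

\begin{example}
\label{ex:grid}
Let $D$ be a square with horizontal and vertical sides. Let $G_n$ be a grid of $n$ horizontal and $n$ vertical lines. Consider only the tessellations whose horizontal segments all touch the left side and whose vertical segments all touch the top side. In one of them the horizontal segments are full, and in another the vertical ones are. Joining these two within the restricted class takes at least $n^2$ flips.

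Indeed, the number of crossings interior to horizontal segments must go from $n^2$ to $0$. Suppose that a flip shortens a horizontal segment $s$ to a vertex $v$. A vertical segment joins $v$ to the top side, so no horizontal segment above $s$ extends to the right of it. The next vertical segment, if any, therefore reaches the line of $s$. Their crossing is not interior to $s$, since it would be an interior vertex beyond $v$. Thus the count decreases by exactly one.
\end{example}

Short sequences must therefore move segments away from places that they occupy both at the start and at the end. Once this is allowed, the diameter of the grid can be found up to a constant factor.

\begin{theorem}
\label{thm:grid}
For the grid $G_n$ of Example~\ref{ex:grid},
\[
\frac n2\log_5(n+1)-n-\frac12\leq\delta(G_n)\leq32\,n\log_2(2n).
\]
\end{theorem}

In particular, the exponential factor in \eqref{eq:main} cannot be replaced by anything of smaller order than $\log k$. The proof is given in Appendix~\ref{app:grid}. Its lower bound uses the encoding method of Sleator, Tarjan and Thurston \cite{stt}.

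\section{Construction of short flip sequences}
\label{sec:short}

The difficulty is that a retraction releases segments, which land on other segments and make later retractions expensive. We first describe three operations for which this effect can be controlled.

\subsection{Moving segments across walls}

\begin{proposition}
\label{prop:full}
From any $T\in\cT(L)$, the segment of a prescribed line can be made full by at most $3k$ flips.
\end{proposition}

\begin{proof}
Let $w$ be this segment. As long as an end $v$ of $w$ lies on a segment $s$, proceed as follows. The point $v$ divides $s$ into two parts, with $a$ and $b$ interior vertices, where $a\leq b$. Delete the first part by a retraction. This takes $a+1$ flips and prolongs $w$ through $v$. Charge one unit to each of the $b$ ends lying inside the second part.

The segment $w$ is never shortened, so each $s$ is treated at most once. An end charged on $s$ stays on $s$, unless it is retracted during the treatment of its own segment. In that case it lies on $w$ from then on. Hence each of the $2k$ ends is charged at most once, and $\sum(a+1)\leq\sum b+k\leq3k$.
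\end{proof}

This procedure gives no control over the side of $w$ on which the shortened segments are left. The next result, proved in Appendix~\ref{app:gate}, lets many segments change sides together.

\begin{proposition}
\label{prop:gate}
Let $T,T'\in\cT(L)$ have a common full segment $w$, and call its two sides left and right. Suppose that, whenever a line has different segments in $T$ and $T'$, both end on $w$, from the right in $T$ and from the left in $T'$. Then $d(T,T')\leq4k$.
\end{proposition}

We need a version for several walls, and for segments which may be blocking.

\begin{definition}
A \emph{wall system} for $L$ is a T-tessellation $P$ obtained from the single cell $D$ by successive splits of a cell, along distinct lines of $L$. Its segments are \emph{walls} and its cells are \emph{rooms}. The other lines of $L$ are \emph{free}. A \emph{door} is a point where a free line meets a wall. The doors divide the chord of a free line into \emph{pieces}, one in each room that it hits. A piece is \emph{inner} if both its ends are doors. A free line without doors is \emph{enclosed}.
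\end{definition}

A tessellation $T\in\cT(L)$ \emph{refines} $P$ if every wall is a segment of $T$. The segment of each free line then lies in one room, which the line is said to \emph{occupy}. The lines occupying a room form a simple pattern in that room. Their segments form a T-tessellation of the room, and its flips are flips of $T$. A free line is \emph{attached} to a door if the door is an end of its segment.

\begin{proposition}
\label{prop:transfer}
Let $T$ refine $P$, and let $w$ be a wall. Let $S$ be a set of free lines attached to doors of $w$, all from the same side. At most
\[
\lambda=18k(1+8\log k)
\]
flips lead to a tessellation refining $P$ in which the lines of $S$ are attached to the same doors from the other side, and every other segment contains the corresponding segment of $T$.
\end{proposition}

This operation is called a \emph{transfer}. Lines outside $S$ keep their rooms and their attachments. The proof is in Appendix~\ref{app:transfer}.

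\subsection{The recursion}

In each room, form the graph of all its pieces, two pieces being adjacent if they cross. The connected components are called \emph{clusters}. The \emph{weight} of a cluster is the number of crossings between its pieces.

\begin{proposition}
\label{prop:walls}
Let $L$ have at most $X$ crossings, where $X\geq1$, and let $r\geq1$. There is a wall system with at most $18r$ walls such that
\begin{enumerate}
\item every cluster has weight at most $X/r$;
\item no inner piece crosses an enclosed line.
\end{enumerate}
\end{proposition}

This plays the role of a cutting in computational geometry \cite{matousek}. Here, however, the walls must lie on lines of $L$, each used only once. The proof is in Appendix~\ref{app:walls}.

The first property makes it cheaper to rearrange the content of the rooms than to rearrange $D$. That alone is not enough, because a segment may have to traverse many rooms. The further gain is that segments can wait behind a wall. A room can be cleared and then traversed by one batch of lines at a time, each batch having very few crossings. By the second property, the enclosed lines, which cannot leave, do not obstruct the batches.

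For real $X\geq0$, let $g(X)$ be the supremum of $\delta(L)/|L|$ over all domains and all non-empty simple patterns with at most $X$ crossings. Thus $g(X)=0$ for $X<1$. The scheme just outlined is carried out in Appendix~\ref{app:rec} and gives the following inequality.

\begin{proposition}
\label{prop:rec}
There is an absolute constant $c$ such that, for all real $X,r\geq1$ and all integers $R\geq1$,
\begin{equation}
\label{eq:rec}
g(X)\leq3g(X/r)+36r\,g(X/R)+c\,r^3R\log(2X).
\end{equation}
\end{proposition}

The upper bound of Theorem~\ref{thm:main} follows. Fix $\epsilon\in(0,1]$ and set
\[
r=12^{1/\epsilon},\qquad R=\left\lceil(144r)^{1/\epsilon}\right\rceil,\qquad A=4c\,r^3R/\epsilon.
\]
Then $3r^{-\epsilon}=1/4$ and $36rR^{-\epsilon}\leq1/4$. Also $\log(2X)\leq2X^\epsilon/\epsilon$. Induction on $\lfloor X\rfloor$ in \eqref{eq:rec} gives $g(X)\leq AX^\epsilon$. Moreover $\log A\leq c'/\epsilon^2$ for an absolute constant $c'$. Since $k$ lines have at most $k^2$ crossings,
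\[
\delta(L)\leq k\exp\left(c'\epsilon^{-2}+2\epsilon\log k\right).
\]
The choice $\epsilon=\min\{1,(\log k)^{-1/3}\}$ yields the upper bound in \eqref{eq:main}.

\section{Random T-tessellations with given lines}
\label{sec:cond}

Let $L(T)$ be the pattern of $T$ and let $\mathcal F_T$ be the set of its flips. For a Gibbs T-tessellation with unnormalized density $h$, the conditional distribution given $L(\TT)=L$ is proportional to $h$ on $\cT(L)$. If $h$ is positive, the Georgii-Nguyen-Zessin formula
\begin{equation}
\label{eq:gnz}
\mean\sum_{F\in\mathcal F_{\TT}}\phi(F^{-1},F\TT)=\mean\sum_{F\in\mathcal F_{\TT}}\phi(F,\TT)\frac{h(F\TT)}{h(\TT)}
\end{equation}
holds for all measurable $\phi\geq0$ \cite[Proposition~4]{kams}. Connectivity identifies exactly what this formula says.

\begin{corollary}
Let $h$ be positive and measurable, and let $\TT$ be any random T-tessellation whose pattern is almost surely simple. Then \eqref{eq:gnz} holds for all measurable $\phi\geq0$ if and only if the conditional distribution of $\TT$ given $L(\TT)$ is almost surely proportional to $h$.
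\end{corollary}

\begin{proof}
Let $p_L$ be the conditional distribution. On the left of \eqref{eq:gnz}, condition on the lines and use the involution $(F,T)\mapsto(F^{-1},FT)$. The formula is then equivalent to $p_L(FT)/h(FT)=p_L(T)/h(T)$ for almost every $L$, all $T\in\cT(L)$ and all $F\in\mathcal F_T$. By Proposition~\ref{prop:connected}, this means that $p_L/h$ is constant on $\cT(L)$.
\end{proof}

Similarly, run the algorithm of \cite[Section~5]{kams} with uniformly chosen flips only, and let it stay put with probability $1/2$. For simple $L$ and positive $h$, this chain is reversible, aperiodic and irreducible on $\cT(L)$. It therefore converges to the conditional distribution. A small diameter does not, however, ensure that it converges quickly.

\begin{example}
\label{ex:slow}
Let $a$ and $b$ be the diagonals of a square, slightly rotated about its centre $o$. Near each corner add $n$ short parallel chords crossing only the nearby line $a$ or $b$, so that the pattern is invariant under a quarter turn. A short chord has two possible segments if its crossing is interior to $s_a$ or $s_b$. Otherwise it is full.

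Let $\mathcal A$ be the set of tessellations in which $o$ is interior to $s_a$. By symmetry, $\mathcal A$ contains at most half of $\cT(L)$. Taking $s_a$ full and $s_b$ equal to half its chord shows that $|\mathcal A|\geq8^n$. Let $\mathcal B$ be the set of neighbours of $\mathcal A$ outside $\mathcal A$. In an element of $\mathcal B$, the segment $s_a$ lies on one side of $o$. Either $s_b$ does too, or the flip into $\mathcal A$ shortens $s_b$ to $o$, so that $s_b$ has no interior vertex on one side of $o$. In both cases at most $2n$ short chords offer a choice. Each end of $s_a$ or $s_b$ has at most $2n+3$ positions, whence $|\mathcal B|\leq(2n+3)^4\,4^n$.

Consider an ergodic chain which moves by single flips and has uniform invariant distribution. By the bottleneck bound \cite[Section~7.2]{lp}, its mixing time is at least $|\mathcal A|/(4|\mathcal B|)\geq2^{n-2}(2n+3)^{-4}$. This is exponential in $k=4n+2$.
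\end{example}

\section{Discussion}

For lines in general position, a T-tessellation can be rearranged in any way at a cost of $k^{o(1)}$ flips per segment, without removing a line. The largest diameter for $k$ lines is at least of order $k\log k$ and at most $k\exp(C(\log k)^{2/3})$. The exponent $2/3$ comes from balancing the terms of \eqref{eq:rec}, and we have no reason to think it optimal. Three questions remain.
\begin{itemize}
\item Is $\delta(L)=O(k\log k)$ for every simple pattern?
\item Is the diameter superlinear for a typical Poisson pattern? The encoding of Appendix~\ref{app:grid} uses a bound on the number of corners of a cell, which is specific to patterns with few directions.
\item How fast does the flip chain mix for a typical Poisson pattern? The pattern of Example~\ref{ex:slow} is far from typical.
\end{itemize}

\appendix

\section{Proof of the lower bound in Theorem \ref{thm:main}}
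\label{app:lower}

Suppose that $T$ has $j$ segments which are not full. On each of their chords, choose a small segment without crossings, disjoint from the segment of $T$. Completion gives a tessellation $T'$ which differs from $T$ on these $j$ lines. A flip changes two segments, so $d(T,T')\geq j/2$. It remains to find $T$ with $j\geq k/3$.

Let $I$ be a maximal set of pairwise disjoint chords. In a completion of $I$, no other segment is full. This settles the case $|I|\leq2k/3$. In the other case it is enough to find a tessellation in which at least half the chords of $I$ are not full segments.

The chords of $I$ divide $D$ into faces. These faces are the nodes of a tree whose edges are the chords. Choose a root. The chords of $I$ crossed by another line form a path, which we divide into at most two descending paths. As no line is isolated, these descending paths cover all edges. Order them by increasing depth of their top node, breaking ties arbitrarily, and assign each edge to the first path containing it.

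If an edge is assigned to a path $p$, so are all lower edges of $p$, since an earlier path containing a lower edge would also contain the given one. So each path receives a possibly empty subpath. For each line, keep the longer of its at most two subpaths. The kept subpaths are edge-disjoint and contain at least $|I|/2$ edges.

For each non-empty kept subpath, take the part of its line between the first and last chords of the subpath. Prolong it slightly at both ends, without reaching another crossing. Two of these segments could meet only in a face that both traverse completely. Both subpaths would then contain the edge joining that face to its parent, which is impossible. The segments are thus disjoint and can be completed. The chords of $I$ that they cross cannot be full segments of the completion.

\section{Proof of Theorem \ref{thm:grid}}
\label{app:grid}

\paragraph{Lower bound.}
Make the horizontal segments full and put each vertical segment in any of the $n+1$ strips. As in \cite[Section~5]{kahn}, this gives $|\cT(G_n)|\geq(n+1)^n$. We show that at most $5^{2n+1+2N}$ tessellations lie within distance $N$ of a given $T_0$. Taking $N=\delta(G_n)$ then gives the bound.

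An end $e$ of a segment is a corner of exactly two cells. The flip at $e$ is applicable if and only if their common edge is a whole side of one cell and a proper part of a side of the other. The flip replaces these two rectangles by two others, determined by them and by $e$. All other cells are unchanged as polygons. Hence two consecutive flips can be exchanged whenever the second uses no cell created by the first.

Consider a sequence of $j\leq N$ flips starting from $T_0$. It involves $2n+1$ initial cells and $2j$ created cells, a rectangle which reappears being counted as new. Label each of them with the corner at which the flip destroying it takes place, or with $0$ if it is never destroyed. There are five possible labels.

Suppose that two current cells have labels pointing to the same vertex $e$. Whichever is destroyed first is destroyed by a flip at $e$, hence together with the other. That flip can be moved to the front of the remaining sequence, without changing the labels or the final tessellation. Such a vertex $e$ exists if and only if some flip remains.

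The final tessellation is therefore produced by the following procedure. Read the labels of the initial cells. As long as possible, flip at the lexicographically first vertex to which two labels point, and read the labels of the two new cells in a fixed order. The procedure depends only on $T_0$ and on the word of labels read. Padded with zeros, this word has length $2n+1+2N$, which proves the claim.

\paragraph{Upper bound.}
We use Propositions~\ref{prop:full} and~\ref{prop:gate}, whose proofs do not depend on this appendix. Consider $a$ horizontal and $b$ vertical lines in an axis-parallel rectangle, and let $k=a+b$. In the \emph{standard} tessellation, the horizontal segments are full and the vertical ones touch the top side. If $a=0$ or $b=0$, there is no other tessellation. For $b\geq1$, we show by induction on $b$ that it can be reached in at most $8k\log_2(2b)$ flips.

Make the segment $w$ of a median vertical line full, using at most $3k$ flips. Each side of $w$ contains at most $b/2$ vertical lines. By induction, both sides can be made standard with at most $8k\log_2b$ flips in total.

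Let $t$ be the highest horizontal segment, and suppose by symmetry that it lies to the left of $w$. The vertical segments to the right of $w$ are non-blocking and descend below the level of $t$. Flip at the upper end of $w$, then at the lower ends of these segments, from left to right. Now $t$ is full, and $w$ is the only vertical segment below it. Flip at the lower end of $w$ until $w$ is non-blocking. This makes all horizontal segments full. At most $k$ flips have been used in this paragraph.

Finally, Proposition~\ref{prop:gate} moves $w$ above $t$ in at most $4k$ flips. The total is at most $8k\log_2(2b)$. With $k=2n$ and $b=n$, twice this number bounds $\delta(G_n)$.

\section{Proof of Proposition \ref{prop:gate}}
\label{app:gate}

The vertices on $w$ are the same in $T$ and $T'$. List them in order as $v_0,\dots,v_{n+1}$, where $v_0$ and $v_{n+1}$ are the ends of $w$. We have $n\leq k$. If $n=0$ then $T=T'$, so assume $n\geq1$.

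\paragraph{An intermediate tessellation.}
Superimpose $T$ and $T'$. The figure coincides with $T$ to the right of $w$ and with $T'$ to the left. Consider in turn each $v_i$, $1\leq i\leq n$, which is reached from one side only. Prolong the segment ending there across $w$, until it first meets the current figure or $\partial D$. Then replace $w$ by $[v_0,v_1]$.

Each line now carries a single segment, and the interiors are disjoint. Each end lies on $\partial D$ or, by simplicity, in the interior of another segment. We have obtained some $M\in\cT(L)$. It suffices to prove $d(M,T)\leq2n$, since the argument for $T'$ is symmetric.

\paragraph{Restoring $w$.}
The segment of $M$ through $v_i$ consists of a segment of $T$ ending at $v_i$ and of a \emph{spare part} $e_i$ on the other side. For $i=1,\dots,n$, step $i$ retracts the far end of $e_i$ to $v_i$.

We claim that, before step $i$, the tessellation consists of $[v_0,v_i]$, the segments of $T$ other than $w$, and spare parts $e_i,\dots,e_n$, which may have grown. This holds for $i=1$. An end of a segment of $T$ lies on $\partial D$ or on another segment of $T$, so by simplicity it is not interior to $e_i$. Thus only spare parts end in the interior of $e_i$. Step $i$ prolongs them away from the line of $w$. Its last flip prolongs $[v_0,v_i]$ to $v_{i+1}$. The claim follows by induction, and step $n$ produces $T$.

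\paragraph{Counting the flips.}
Exactly $n$ flips prolong $w$. We show that each spare part is prolonged at most once. Suppose that $e_j$ is prolonged during step $i<j$, from a point $z$ of $e_i$. Just before this flip, $[v_i,z]$ and $[v_j,z]$ are both present. Hence every $e_p$ with $i<p<j$ which lies on the same side of $w$ is confined to the triangle $v_iv_jz$.

The prolongation of $e_j$ lies outside this triangle and does not meet the line of $e_i$ again. The parts $e_p$ with $p<i$ have been removed. So the new end of $e_j$ lies on $\partial D$, on a segment of $T$, or on some $e_p$ with $p>j$. None of these is shortened before step $j$, at which $e_j$ disappears. Therefore $d(M,T)\leq2n$.

\section{Proof of Proposition \ref{prop:transfer}}
\label{app:transfer}

We describe a round of at most $18k$ flips which moves at least one eighth of a non-empty set $S$ across $w$. At the end of the round, the tessellation refines $P$ and all other segments contain their former selves. The moved lines are then dropped from $S$. Since $1/\log(8/7)<8$, at most $1+8\log k$ rounds are needed. The first half of a round is a randomized variant of the shortening step in \cite[Section~5]{ackerman}.

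\paragraph{Making segments non-blocking.}
Each segment of $S$ has one end on $w$. Call the other its far end. Toss independent fair coins for the segments of $S$, and regard all other segments as showing tails. \emph{Select} a segment if it shows heads and its far end does not lie on a segment showing heads. The selected set $\mathbf S'$ satisfies $\mean|\mathbf S'|\geq|S|/4$.

As long as some selected segment is blocking, flip at its far end. No selected segment ever ends on a selected segment. This is true initially. If it is true before a flip, the prolonged segment is unselected and the shortened segment now ends on it, so it remains true. Consequently selected segments only shrink, keeping their ends on $w$, and unselected segments only grow. Walls are not prolonged, because they end on walls or on $\partial D$. The process stops, after $\mathbf N$ flips say, with all selected segments non-blocking.

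Fix one of the $2k$ ends at the start of the round. List in order the initial segments met by the ray which prolongs its segment beyond this end, beginning with the one on which it lies. The list is empty for an end on $\partial D$, and it does not depend on the coins. Each time a flip prolongs the segment at this end, the end passes a new member of the list. It cannot pass an unselected member, since that segment is still present. The number of these flips is thus at most the length of the initial run of heads in the list. That length has mean at most $\sum_{j\geq1}2^{-j}=1$.

Hence $\mean\mathbf N\leq2k$, and
\[
\mean\left(\frac{|\mathbf S'|}{|S|}-\frac{\mathbf N}{16k}\right)\geq\frac18.
\]
Fix an outcome for which the quantity in parentheses is at least $1/8$. It satisfies $|S'|\geq|S|/8$ and $N\leq14k$. Let $T_1$ be the tessellation obtained.

\paragraph{Changing sides.}
Remove the segments of $S'$ from $T_1$. As they are non-blocking, a T-tessellation remains. Reinsert their lines one at a time, each by the split which starts at the same door on the other side of $w$. This defines $T_2\in\cT(L)$, which refines $P$ and agrees with $T_1$ outside $S'$.

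Let $Q$ be the cell which was split by $w$ in the construction of $P$. Both $T_1$ and $T_2$ contain the walls preceding $w$. So they induce T-tessellations of $Q$, on the same lines, in which $w$ is full. They agree outside $Q$. Proposition~\ref{prop:gate}, applied in $Q$, gives $d(T_1,T_2)\leq4k$ and completes the round.

\section{Proof of Proposition \ref{prop:walls}}
\label{app:walls}

We start with no walls and repeatedly turn a piece into a wall. Its line then ceases to be free. Each new cluster derives from a single old cluster and has a subset of its crossings.

We use the centrepoint theorem \cite[Section~1.4]{matousek}: for any set of $x\geq1$ points in the plane, there is a point $o$ such that every closed half-plane containing $o$ contains at least $x/3$ of them. Such a point lies in their convex hull. An open half-plane which does not contain $o$ contains at most $2x/3$ of the points.

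\paragraph{Dividing a cluster.}
Let $K$ be a cluster of weight $x\geq1$ in a room $Q$. We add at most two walls, after which every cluster deriving from $K$ has weight at most $2x/3$. Let $o$ be a centrepoint of the crossings of $K$. It is interior to $Q$. If a piece of $K$ contains $o$, it suffices to make that piece a wall.

Otherwise, draw a line through $o$ which avoids all crossings and all ends of pieces. Follow it from $o$ in both directions, up to the first points $a$ and $b$ lying on a piece of $K$ or on $\partial Q$. If $a$ lies on a piece of $K$, make that piece a wall. If $b$ lies on a piece of $K$, which is necessarily another one, split the room now containing $o$ along its line.

Now $[a,b]$ is a chord of the room containing $o$, and no remaining piece deriving from $K$ meets it. Each cluster deriving from $K$ therefore lies beyond one of the new walls, as seen from $o$, or on one side of $[a,b]$. In either case its crossings lie in an open half-plane not containing $o$, as required.

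\paragraph{The first property.}
Let $J=\lceil\log_{3/2}r\rceil$. For $j=1,\dots,J$, stage $j$ starts with all weights at most $(2/3)^{j-1}X$. It divides clusters of weight greater than $(2/3)^jX$ until none is left. A cluster deriving from a divided one is not divided in the same stage. So the clusters divided during stage $j$ have disjoint sets of crossings, and there are at most $(3/2)^j$ of them. In the end all weights are at most $X/r$, and the number of walls is at most
\[
2\sum_{j=1}^J(3/2)^j\leq6(3/2)^J\leq9r.
\]

\paragraph{The second property.}
As long as some inner piece crosses an enclosed line, make that piece a wall. The chord of the enclosed line meets no previous wall and separates the two ends of the piece. The new wall therefore joins two distinct connected components of the union of the walls. There were at most $9r$ components, so at most $9r$ walls are added. The first property is preserved.

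\section{Proof of Proposition \ref{prop:rec}}
\label{app:rec}

Let $L$ have at least one and at most $X$ crossings. Deleting isolated lines does not decrease $\delta(L)/|L|$, so we may assume $k\leq2X$. Take a wall system $P$ as in Proposition~\ref{prop:walls}, with $m\leq18r$ walls and $m+1$ rooms. A free line has at most $m$ doors. Orient each free line, so that its doors and its pieces are ordered.

Colour the free lines with $R$ colours so that at most $X/R$ crossings involve two lines of the same colour. Such a colouring exists, since a uniformly random one gives at most $X/R$ such crossings on average.

Suppose that $T_1$ and $T_2$ refine $P$, and that each free line occupies the same room in both. In each room, group the occupying lines by cluster. The product property and the bound on the weights give
\begin{equation}
\label{eq:rooms}
d(T_1,T_2)\leq k\,g(X/r).
\end{equation}
We now bring an arbitrary $T\in\cT(L)$ to a tessellation refining $P$ in which every free line occupies the room of its first piece.

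\paragraph{Step 1: building the walls.}
The walls are installed in their order of construction. Suppose that the current tessellation refines the system $P'$ of the walls already installed. The next wall is a piece, for $P'$, of some line $\ell$. By Proposition~\ref{prop:full}, make $s_\ell$ full in the room that $\ell$ occupies. If it is not the required piece, transfer $\ell$ through the door leading towards that piece, and repeat. Each wall needs at most $m$ uses of Proposition~\ref{prop:full} and $m$ transfers. As $3k\leq\lambda$, this step takes at most $2m^2\lambda$ flips.

\paragraph{Step 2: attaching the lines.}
If a free line is not enclosed, each of its pieces has a door at one end at least. Choose such an end for the piece containing its segment, and call it the \emph{current door} of the line. Apply completion in each room to small segments starting at these doors. It gives a tessellation with the same occupied rooms, in which these lines are all attached to their current doors. By \eqref{eq:rooms}, it is reached in at most $k\,g(X/r)$ flips. All operations below maintain attachment to the current doors.

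\paragraph{Step 3: traversing the rooms.}
A \emph{visit} to a room $Q$ begins by transferring out of $Q$, through their current doors, all the non-enclosed lines occupying it. At most $m$ transfers are needed, one for each wall, because $Q$ lies on one side of each wall bounding it. Only enclosed lines remain in $Q$.

The colours are then treated in turn. Let $B$ be the set of lines of the given colour whose current door is immediately preceded by an inner piece lying in $Q$. These lines are attached to their current doors from outside $Q$. Proceed as follows.
\begin{enumerate}
\item Bring the lines of $B$ into $Q$, by at most $m$ transfers.
\item Rearrange their segments so that each is attached to the other end of its piece. That end becomes its current door.
\item Take the lines of $B$ out of $Q$ through their new current doors, by at most $m$ transfers.
\end{enumerate}
The target of the rearrangement exists by completion. During the rearrangement, $Q$ is occupied only by $B$ and by enclosed lines. The pieces of $B$ in $Q$ are inner, so they cross no enclosed line. They have the same colour, so they have at most $X/R$ crossings. By the product property, $|B|\,g(X/R)$ flips suffice.

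A \emph{sweep} visits each room once. During a sweep, every line whose current door is not its first door moves back by at least one door. After $m$ sweeps, all current doors are first doors. The sweeps use at most $m^2(m+1)(2R+1)$ transfers. Each line belongs to at most $m$ of the sets $B$, so the rearrangements take at most $mk\,g(X/R)$ flips in all.

\paragraph{Step 4: reaching the first pieces.}
Transfer through its first door each line which does not yet occupy the room of its first piece. At most $2m$ transfers are needed, one for each side of each wall.

\paragraph{Conclusion.}
Since $2m^2+m^2(m+1)(2R+1)+2m\leq10m^3R$, the four steps take at most
\[
k\,g(X/r)+mk\,g(X/R)+10m^3R\lambda
\]
flips. Apply them to two tessellations, and join the results by \eqref{eq:rooms}. This gives
\[
\delta(L)\leq3k\,g(X/r)+2mk\,g(X/R)+20m^3R\lambda.
\]
Finally $m\leq18r$ and $\lambda\leq180k\log(2X)$. Dividing by $k$ proves \eqref{eq:rec}.

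\end{document}
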